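# How Often Must a Boosting Method Reweight? Optimal Training Rates for Labeled and Preference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a boosting method gains from each change of the sample weights it passes to a least-squares weak learner. The method makes $T$ calls. It may choose new targets at every call, but new weights only $m$ times, and it may combine the answers by any pointwise rule. We assume that the training data are explained by a bounded combination of base functions on a scale of $L$ relevance grades. For fixed $m$, $L$ and a sufficiently large norm bound, the optimal training risk in the worst case over base classes is $\Theta(T^{-k})$, where $k=\lceil m/2\rceil$ for labeled data and $k=\lceil m/L\rceil$ for preference or combined data. With $N$ training items, this rate holds until $T$ is within logarithmic factors of $N^{1/(k+1)}$, after which zero risk is attainable. With five grades, therefore, five successive weightings of preference data give the same rate as one, and a sixth squares it. The lower bounds hold for randomized methods and exact weak learners.

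## 1 Introduction

A regression weak learner has two inputs that a boosting method can steer: the targets and the sample weights. Gradient boosting [8] steers only the targets. Zheng et al. [17] extended it to losses that couple several examples. They identified non-uniform weights, obtained from a diagonal bound on the Hessian, as the main departure from [8], and remarked that the weights can affect the convergence rate. Yet their convergence theorem and their ranking algorithm QBrank keep one weight vector throughout, while their Newton-type variant changes it at every step. In this paper we ask what lies between these extremes: *what is the best rate achievable when the weights may be chosen only $m$ times?*

We answer this question for the objective of [17], which combines preference data and labeled data. The answer is a staircase in $m$. Its steps have width two for labels. For preferences their width is the number of relevance grades, even though no grade appears in the data. The cause is a voting paradox: several rankers, each nearly perfect, can together form a cycle.

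Boosting by changing targets has been studied in [6, 10], and advantages of Newton weights have been shown for particular algorithms, empirically or theoretically, in [15, 16, 18]. These results do not bound what the best use of a given number of weightings can achieve. The closest lower bounds concern parallel boosting of classifiers [5, 11, 13], where no query in a round may depend on another answer from that round. In our setting the targets remain fully adaptive, and only the weights are restricted. Casacuberta et al. [4] prove an $\Omega(1/\epsilon)$ call bound for squared loss with a different oracle, based on multiaccuracy. General aggregation rules for boosting were studied in [1].

We borrow several ideas. Revealing random hypotheses in stages comes from [11, 13], and the exponent $\lceil m/2\rceil$ is familiar from boosting by majority [7]. The voting threshold $1-1/L$ is classical [9]. Our fixed-weight subroutine adapts the mixed-norm Gaussian center of Martínez-Rubio and Guzmán [14], which builds on [2]; see also [3]. To our knowledge the tradeoff itself is new, as are lower bounds that withstand adaptive targets and exact least-squares fits.

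## 2 A General Boosting Method with Fixed Weights

THE WEAK LEARNER. Let $\mathcal C$ be a class of real functions on the training documents, closed under multiplication by real scalars. Given weights $W=[w_x]\ge0$ and targets $R=[r_x]$, the weak learner $\mathcal A(W,R)$ returns a $g\in\mathcal C$ minimizing
$$\|R-g\|_W^2=\sum_x w_x(r_x-g(x))^2 .$$
Our lower bounds allow $\mathcal A$ to be exact. Our upper bounds need only that it achieve half of the best possible reduction $\|R\|_W^2-\|R-g\|_W^2$.

THE DATA. The training set has $N$ *items*. Each is a preference $x\succ y$ or a labeled document $(z,l)$ with $l\in\{1,\dots,L\}$, where $L\ge2$. We use the objective of [17], with unit margin and equal weight on its two parts:
$$\mathcal R(h)=\frac1N\Big[\sum_{x\succ y}\big(\max\{0,h(y)-h(x)+1\}\big)^2+\sum_{(z,l)}(l-h(z))^2\Big].$$

**Definition 1** *For $B\ge L$, the data are $(L,B)$-realizable if some $\bar h\in B\cdot\mathrm{conv}\{g\in\mathcal C:\|g\|_\infty\le1\}$ takes values in $[\frac34,L+\frac14]$, satisfies $\bar h(x)\ge\bar h(y)+1$ for every preference, and satisfies $|\bar h(z)-l|\le\frac14$ for every label.*

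**Definition 2** *An $(m,T)$-booster knows the data, $L$ and $B$, and accesses $\mathcal C$ through at most $T$ calls to $\mathcal A$. At most $m$ times, it announces a list of at most $T$ weight vectors. Each call uses an announced vector and arbitrary targets. From the answers $g_1,\dots,g_T$ it outputs $h(x)=\Phi(g_1(x),\dots,g_T(x))$ for a function $\Phi$ of its choice. All choices may be randomized and may depend on earlier answers.*

Gradient boosting, QBrank and accelerated gradient boosting [12] have $m=1$. This remains true with line search, shrinkage, or subsamples drawn independently of the fit. Our own algorithms announce one vector at a time.

THE SUBROUTINE. We express the items as $d\le3N$ linear inequalities $a_\ell^Th\ge\tau_\ell$, all satisfied by $\bar h$:

- A preference gives $h(x)-h(y)\ge1$, $h(x)\le L+\frac14$ and $h(y)\ge\frac34$.
- A label gives $l-\frac14\le h(z)\le l+\frac14$.

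Let $\nu$ be a positive probability vector on the items, and let $\nu_\ell$ be the probability of the item that gives inequality $\ell$. Define
$$w_x=\sum_{\text{items }i\text{ involving }x}\nu_i,\qquad u(h)_\ell=\frac{\sqrt{\nu_\ell}\,(\tau_\ell-a_\ell^Th)}{6B}.\tag{1}$$
Up to a constant, $W$ is the diagonal Hessian bound of [17] for the reweighted items.

Algorithm 1 has a budget of $t\ge2$ calls and two settings. With $p,q\in\mathbb R^d_+$ and $c_1$ a large absolute constant, they are

- (a) $Q=\{(p,q):p=0,\ \|q\|_2\le1\}$ and $\theta=2/t$;
- (b) $Q=\{(p,q):\|p\|_1\le1,\ \|q\|_2\le1\}$ and $\theta=c_1\ln(dt)/t$.

---

**Algorithm 1** Fitting with One Weight Vector

Let $W$ be given by (1), and let $K_0=Q$. For $n=0,1,\dots$, while $K_n\neq\emptyset$:

1. Let $(p_n,q_n)=\mathbb E_Z\arg\max_{(p,q)\in K_n}(Z^Tp-\|q\|_2^2)$, with $Z$ standard Gaussian in $\mathbb R^d$.
2. Let $\sigma=p_n+q_n/\sqrt t$ and $R=W^{-1}\sum_\ell\sigma_\ell\sqrt{\nu_\ell}\,a_\ell$.
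3. Let $g_{n+1}=\mathcal A(W,R)$, rescaled to have $\|g_{n+1}\|_W=2B$. If the answer gives no reduction, let $g_{n+1}=0$.
4. Let $K_{n+1}=\{(p,q)\in K_n:(p+q/\sqrt t)^Tu(g_{n+1})\ge\theta\}$.

Let $h$ minimize $\max_Q(p+q/\sqrt t)^Tu(h)$ over convex combinations of the $g_n$. With $\eta=1/(6L)$, return
$$H=1+\lfloor(h-\tfrac34+\eta)/(1-\eta)\rfloor,\quad\text{clipped to }[1,L].$$

---

We say that $H$ *fails* a preference if $H(x)\le H(y)$, and fails a label if $H(z)\ne l$.

**Lemma 1** *On $(L,B)$-realizable data, Algorithm 1 stops within $t$ calls. With $\kappa=36BL\theta t$, the failed items have total probability at most $\kappa^2/t$. In setting (b), every failed item also has $\nu_i\le\kappa^2/t^2$.*

## 3 Learning Ranking Functions

We run Algorithm 1 under $m$ weightings and let the results vote. Set
$$k=\lceil m/2\rceil\ \text{ if all items are labels},\qquad k=\lceil m/L\rceil\ \text{ otherwise}.$$

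THE VOTE. For labeled data, $h(x)$ is the lower median of $H_1(x),\dots,H_m(x)$. Otherwise, each higher grade is given a smaller quota:
$$h(x)=\max\Big\{n\in\{1,\dots,L\}:\ \#\{j:H_j(x)\ge n\}\ge m-(n-1)(k-1)\Big\}.\tag{2}$$

**Lemma 2** *An item failed by at most $k-1$ of $H_1,\dots,H_m$ has zero loss under the vote.*

---

**Algorithm 2** Boosted Ranking with $m$ Weightings

Fix $\beta\ge1$ and $t$. For $j=1,\dots,m$:

1. Let $\nu_i\propto\beta^{e_i}$, where $e_i$ counts the functions among $H_1,\dots,H_{j-1}$ that fail item $i$.
2. Obtain $H_j$ from Algorithm 1.

Output the vote of $H_1,\dots,H_m$.

---

**Theorem 1** *There is an absolute constant $c$ with the following property. On $(L,B)$-realizable data, Algorithm 2 with suitable parameters is an $(m,T)$-booster that achieves*

*(a) $\mathcal R(h)\le eL^2\,(c\,m^2B^2L^2/T)^k$, if $T\ge c\,m^2B^2L^2$;*

*(b) $\mathcal R(h)=0$, if $T\ge c\,m^2B^2L^2\ln^2(2mBN)\,N^{1/(k+1)}$.*

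REMARK. The output is a vote over rounded linear combinations, so it need not lie in $\mathrm{span}(\mathcal C)$. The lower bound below covers all combination rules, including linear ones.

## 4 Minimax Results

**Theorem 2** *There is an absolute constant $c$ with the following property. Let $L,N\ge2$, $m\ge1$, $k=\lceil m/L\rceil$ and*
$$1\le T\le \frac{N^{1/(k+1)}}{(c\,mL^2\ln N)^{2L+1}},\qquad \gamma=\frac{T^{-k}}{16\,(160mL^2)^{2m}}.$$
*Let the data be $N$ disjoint preference pairs. For every $(m,T)$-booster there are a class $\mathcal C$, for which the data are $(L,4L+1)$-realizable, and an exact weak learner such that, with probability at least $1-1/N$, the output has $h(x)\le h(y)$ on at least $\gamma N$ pairs. In particular, $\mathcal R(h)\ge\gamma$.*

*For $L=2$, the bound $\mathcal R(h)\ge\gamma$ also holds for a data set of $2N$ labeled documents.*

A labeled instance with two grades is also an instance with $L$ grades, so Theorem 2 matches Theorem 1 for both kinds of data.

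**Corollary 1** *Fix $L\ge2$ and $B\ge4L+1$, and take the worst case over base classes and $(L,B)$-realizable data with $N$ items. Let $k$ be as in Section 3.*

1. *For fixed $m$, the minimax expected training risk is $\Theta(T^{-k})$ for $T\le N^{1/(k+1)}/\mathrm{polylog}\,N$. It is zero for $T\ge N^{1/(k+1)}\,\mathrm{polylog}\,N$.*
2. *To reach zero risk in $\mathrm{polylog}\,N$ calls, $m=\Theta(\log N/\log\log N)$ weightings are necessary and sufficient.*

Part 1 is immediate. In part 2, if $m\le\ln N$, Theorem 2 forces $N^{1/(k+1)}\le\mathrm{polylog}\,N$. Conversely, apply Theorem 1(b) with $m=L\lceil\ln N/\ln\ln N\rceil$.

Table 1: Optimal rates on the five-grade scale used in [17]. Call counts omit logarithmic factors.

| $m$ | Labels: risk | Labels: calls for zero risk | Preferences: risk | Preferences: calls for zero risk |
|---|---|---|---|---|
| 1, 2 | $T^{-1}$ | $N^{1/2}$ | $T^{-1}$ | $N^{1/2}$ |
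| 3, 4 | $T^{-2}$ | $N^{1/3}$ | $T^{-1}$ | $N^{1/2}$ |
| 5 | $T^{-3}$ | $N^{1/4}$ | $T^{-1}$ | $N^{1/2}$ |
| 6 | $T^{-3}$ | $N^{1/4}$ | $T^{-2}$ | $N^{1/3}$ |
| 11 | $T^{-6}$ | $N^{1/7}$ | $T^{-3}$ | $N^{1/4}$ |

FIXED WEIGHTS. No choice of targets, momentum, step sizes or post-processing lets a method with one global Hessian bound reach zero risk in substantially fewer than $\sqrt N$ calls in the worst case. Reweighting reduces this to a polylogarithmic number.

THE VALUE OF LABELS. In the hard instance, $\bar h$ is within $\frac14$ of an integer grade on every document. If those grades are disclosed, Theorem 1 orders the same pairs, with the same weak learner, at rate $T^{-\lceil m/2\rceil}$. Absolute judgments can thus improve the exponent of optimization itself.

SCOPE. We count calls rather than running time, and we study training risk. For fixed $m$ and $L$, each function in the hard class takes polylogarithmically many values. The class is specially constructed, and we do not claim the lower bound for the class of all trees of a given size.

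## 5 Conclusions and Future Work

We determined the worst-case value of reweighting in boosting with a regression black box. On realizable data, one further power of $T$ costs two weightings for labels and $L$ weightings for preferences. Three questions remain: 1) the exact exponents when the output must be a linear combination of base functions; 2) whether the staircase persists for standard tree learners; and 3) its form when the preferences are inconsistent.

## Appendix: Convergence results and lower bounds

### A. Upper bounds

**Proof of Lemma 1.** We first show that every call satisfies
$$\sigma^Tu(g_{n+1})\le0,\qquad\|u(g_{n+1})\|_2\le1.\tag{3}$$
Since $\sum_xw_x\le2$, realizability gives a $g\in\mathcal C$ with $\|g\|_W^2\le2$ and $|\langle R,g\rangle_W|\ge|\langle R,\bar h\rangle_W|/B$. The best reduction is therefore at least $\langle R,\bar h\rangle_W^2/(2B^2)$.

An answer $g$ that achieves half of this has $\langle R,g\rangle_W/\|g\|_W\ge|\langle R,\bar h\rangle_W|/(2B)$. After rescaling,
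$$\langle R,g_{n+1}\rangle_W\ge\langle R,\bar h\rangle_W\ge\sum_\ell\sigma_\ell\sqrt{\nu_\ell}\,\tau_\ell .$$
This also holds when there is no reduction, since then $\langle R,\bar h\rangle_W=0$. It is the first part of (3). The second part follows from $\sum_\ell\nu_\ell\tau_\ell^2\le4B^2$ and $\sum_\ell\nu_\ell(a_\ell^Tg)^2\le3\|g\|_W^2$.

Suppose $K_t\ne\emptyset$. Each $(p_n,q_n)$ lies in the convex set $K_n$, so (3) and step 4 give
$$\theta\le\|p_{n+1}-p_n\|_2+\|q_{n+1}-q_n\|_2/\sqrt t\qquad(0\le n<t).\tag{4}$$
Let $\phi_n(Z)=\max_{K_n}(Z^Tp-\|q\|_2^2)$ and $\Delta_n=\phi_n-\phi_{n+1}\ge0$. Then $\sum_n\Delta_n\le\Gamma$, where $\Gamma=1$ in setting (a) and $\Gamma=1+2\|Z\|_\infty$ in setting (b).

By strong concavity in $q$, the $q$-parts of consecutive maximizers are at squared distance at most $\Delta_n(Z)$. Hence
$$\sum_n\|q_{n+1}-q_n\|_2\le\sqrt{t\,\mathbb E\Gamma}.$$
The $p$-part of the maximizer is $\nabla\phi_n(Z)$ almost surely, so Gaussian integration by parts gives $p_n=\mathbb E[Z\phi_n(Z)]$. In setting (b), take unit vectors $v_n$ along $p_n-p_{n+1}$. By Cauchy–Schwarz,
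$$\sum_n\|p_{n+1}-p_n\|_2=\mathbb E\sum_n(v_n^TZ)\Delta_n\le\mathbb E\big[\Gamma\max_n|v_n^TZ|\big]=O\big(\sqrt{\ln d\,\ln t}\big).$$
Summing (4) gives $t\theta\le1$ in setting (a) and $t\theta=O(\ln(dt))$ in setting (b). Both contradict the choice of $\theta$, so the loop stops within $t$ calls.

When it stops, the minimax theorem gives $\max_Q(p+q/\sqrt t)^Tu(h)<\theta$, because $u$ is affine. Thus $\|u(h)_+\|_2<\theta\sqrt t$, and in setting (b) also $\max_\ell u(h)_\ell<\theta$.

Suppose all inequalities of an item hold up to slack $\eta$. We use $(L+2)\eta<\frac12$. For a label, $(h(z)-\frac34+\eta)/(1-\eta)\in[l-1,l)$, so $H(z)=l$. For a preference, the unclipped values satisfy $1\le H(y)<H(x)\le L$. A failed item $i$ therefore has an inequality with $u(h)_\ell>\sqrt{\nu_i}/(36BL)$, and both claims follow. ∎

**Proof of Lemma 2.** For the median, $2(k-1)<m$ suffices. For (2), put $\bar e=k-1$, so that $L\bar e<m$. Every quota then exceeds $\bar e$.

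For a label $l$, the grade $l$ meets its quota, while any higher grade has at most $\bar e$ votes. For a preference $x\succ y$, we have $H_j(y)=L$ in at most $\bar e$ rounds, so $n=h(y)<L$. Also $H_j(x)\ge n+1$ in at least $m-(n-1)\bar e-\bar e$ rounds. Hence $h(x)\ge n+1$. ∎

**Proof of Theorem 1.** Suppose $t\ge m\kappa^2\beta$. By Lemma 1, the potential $\sum_i\beta^{e_i}$ grows by a factor of at most $1+1/m$ per round. It therefore stays below $eN$.

(a) Use setting (a), where $\kappa=72BL$, with $t=\lfloor T/m\rfloor$ and $\beta=t/(m\kappa^2)$. At most $eN\beta^{-k}$ items are failed $k$ or more times. Each has loss at most $L^2$, and by Lemma 2 the other items have none.

(b) Use setting (b) with $\beta=N^{1/(k+1)}$ and $t=\lceil m\bar\kappa^2\beta\rceil$, where $\bar\kappa=c_2BL\ln(2mBN)$. For a large absolute constant $c_2$ we have $\kappa\le\bar\kappa$. An item already failed $k-1$ times has
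$$\nu_i\ge\frac{\beta^{k-1}}{eN}=\frac1{e\beta^2}>\frac{\kappa^2}{t^2},$$
so by Lemma 1 it is never failed again. Lemma 2 completes the proof. ∎

### B. The hard class

The class has $m+1$ random stages. Each of the first $m$ stages reverses a fraction of order $1/T$ of the pairs, and each weighting will unlock at most one more stage.

Let the pairs be $x_i\succ y_i$, and write $g_i=(g(x_i),g(y_i))$. Let $\rho$ be a multiple of 8 between $c_0mL^2\ln N$ and twice that number, where $c_0$ is a large absolute constant. For $j=1,\dots,m+1$, set
$$\epsilon=\frac1{10m},\quad M=4T,\quad\delta=\frac{\epsilon}{4ML^2},\quad p_j=\frac{2m+1-j}{4m},\quad s_j=\rho^{m+1-j}.$$
Then $\frac14\le p_j\le\frac12$ and $p_{j+1}\le(1-5\epsilon)p_j$. With $c=2c_0$, the hypothesis on $T$ gives $N\ge T^{k+1}\rho^{2m+k}$. In particular $4m,M,L,s_1\le N$.

The following ingredients are drawn independently of each other and across pairs.

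- **Offsets.** Let $o_0(i)=1$. If $L=2$, all offsets equal 1. Otherwise $o_j(i)$ is a Markov chain with absorbing states $\frac34$ and $L-\frac34$. From an integer $o$, it moves with probability $1/(2L)$ to a uniform element of $\{1,\dots,L-1\}$. With the remaining probability it moves to an absorbing state, with conditional mean $(o-\frac14)/(1-\frac1{2L})$. This value lies between the two absorbing states, and it makes the chain a martingale. Put $f_j(i)=(o_j(i)+1,o_j(i))$.
- **Noise.** For $j\le m$, the set $S_j$ contains each pair with probability $\delta$. Put $S_{m+1}=\emptyset$.
- **Colors and pieces.** For each stage, $\chi_j(i)$ is uniform in $\mathbb Z_{4m}$ and $\pi_j(i)$ is uniform in $\{1,\dots,M\}$.

Let $\zeta=(1,L)$. For $a\in\{1,\dots,M\}$ and a cyclic interval $I\subset\mathbb Z_{4m}$ of length $4mp_j$, define the *generator* $(j,a,I)$ by
$$g_i=\mathbf 1[\chi_j(i)\in I]\Big(f_j(i)+\mathbf 1[i\in S_j]\big(M\,\mathbf 1[\pi_j(i)=a]-1\big)\big(f_j(i)-\zeta\big)\Big).\tag{5}$$
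On pairs with color in $I$, this equals $f_j(i)$ outside $S_j$. It equals the reversed vector $\zeta$ on $S_j$ outside piece $a$.

Let $\mathcal C_j$ consist of all functions that agree with a multiple of a stage-$j$ generator outside at most $s_j$ *exceptional* pairs, and let $\mathcal C=\bigcup_j\mathcal C_j$. The function $\bar h=f_{m+1}$ is four times the average of the last stage's generators, so the data are $(L,4L+1)$-realizable. For $L=2$, the same holds for the labels 2 on every $x_i$ and 1 on every $y_i$.

The class is a finite union of subspaces, which we list stage by stage in a fixed order. The weak learner returns the minimizer of least Euclidean norm in the first subspace that attains the minimum error.

### C. Later stages stay hidden

Inner products and norms are now weighted by $W$, and a subscript $J$ restricts them to a set of pairs. Put $\omega_i=w_{x_i}+w_{y_i}$, and sort the pairs by decreasing $\omega_i$, breaking ties by index.

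**Definition 3** *$W$ is balanced for stage $j$ if, for every $n$, the first $n$ pairs include at most $2\delta n+7\ln N$ members of $S_j$.*

**Lemma 3** *Fix $j\le m$, the stages $1,\dots,j$, targets $R$, and weights $W$ balanced for stage $j$. With probability at least $1-7N^{-5}$ over the later stages, no function from a later stage has smaller error than the best function in $\mathcal C_j$.*

**Proof.** Let $s=s_j$ and $\lambda=10(s/\rho)\ln N$. Fix the index of a later generator $g$, from stage $j'>j$, and an exceptional set $E$ with $|E|\le s/\rho$. There are at most $N^{3+2s/\rho}$ such choices. It suffices to treat each one, for all multipliers $\alpha$ simultaneously, with failure probability at most $7e^{-\lambda}$.

*Step 1: removing heavy pairs.* Put $b_i=\|R_i\|^2$, and define three sets of pairs.

- $P_1$ consists of the $s/4$ pairs with largest $b_i$. Let $b=\min_{P_1}b_i$.
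- $P_2$ consists of the $s/4$ pairs outside $P_1$ with largest $\omega_i$. Let $\bar\omega=\min_{P_2}\omega_i$.
- $P_3$ consists of the first $s/4$ members of $S_j$, or all of $S_j$ if it has fewer.

Let $J$ be the complement of $P_1\cup P_2\cup P_3\cup E$. It omits at most $s$ pairs, and on it $b_i\le b$ and $\omega_i\le\bar\omega$.

By balance, and since $7\ln N\le s/8$ and $\delta\le1/16$, the first $n$ pairs include at most
$$(2\delta n-s/8)_+\le2\delta(n-s)_+$$
members of $S_j\setminus P_3$. They include at least $(n-s)_+$ members of $J$. Summation by parts gives $\omega(S_j\cap J)\le2\delta\,\omega(J)$.

Put $D=\|f_j\|_J^2$ and $G=\langle R,f_j\rangle_J^2/D$, with $G=0$ if $D=0$. Since $f_j\ge\frac34$, we have $\omega(J)\le2D$.

*Step 2: a good function in $\mathcal C_j$.* Averaged over the stage-$j$ generators $\tilde g$, the quantity $2\alpha\langle R,\tilde g\rangle_J-\alpha^2\|\tilde g\|_J^2$ equals
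$$p_j\Big[2\alpha\langle R,f_j\rangle_J-\alpha^2\big(D+(M-1)\|f_j-\zeta\|^2_{S_j\cap J}\big)\Big].$$
By Step 1, $(M-1)\|f_j-\zeta\|_{S_j\cap J}^2\le4\delta ML^2D=\epsilon D$. Optimize $\alpha$, take the best generator, and fit $R$ exactly outside $J$. This gives a member of $\mathcal C_j$ with error at most
$$\|R\|_J^2-\frac{p_j}{1+\epsilon}\,G.\tag{6}$$

*Step 3: the later generator on $J$.* Write $p=p_{j'}$, $U=\langle R,g\rangle_J$ and $V=\|g\|_J^2$. The vectors $g_i$ are independent. By (5) and the martingale property, $\mathbb Eg_i=pf_j(i)$.

Each coordinate of $g_i$ is at most $L+\frac14$ in absolute value, except with probability at most $p\delta/M$, when it is at most $M(L+\frac14)$. Since $\delta M\le1$, it follows that $\mathbb EV\le2L^2\omega(J)\le4L^2D$.

Let $U',V'$ come from an independent copy of $g$. We have $\langle R_i,g_i\rangle^2\le b\|g_i\|^2$ on $J$. Hoeffding's inequality for random swaps of the two copies therefore gives
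$$|U-U'|\le2\sqrt{\lambda b(V+V')}$$
with probability at least $1-2e^{-\lambda}$. By Chebyshev's and Markov's inequalities, with probability at least $\frac12$ the copy satisfies both $|U'-\mathbb EU|\le2\sqrt{b\,\mathbb EV}$ and $V'\le4\mathbb EV$. By independence, with probability at least $1-4e^{-\lambda}$,
$$|U-\mathbb EU|\le3\sqrt{\lambda b(V+4\mathbb EV)}\le24L\sqrt{\lambda b(V+pD)}.\tag{7}$$

Let $V_0\le V$ be the contribution of the pairs outside $S_{j'}$. It is a sum of independent terms in $[0,2L^2\bar\omega]$, and $\mathbb EV_0\ge p(1-\delta)D$ by Jensen's inequality. The Chernoff lower-tail bound gives, with probability at least $1-e^{-\lambda}$,
$$V\ge(1-\epsilon)\mathbb EV_0-L^2\lambda\bar\omega/\epsilon\ge(1-2\epsilon)pD-L^2\lambda\bar\omega/\epsilon.\tag{8}$$

By (7), $2|\alpha||U-\mathbb EU|\le\epsilon\alpha^2(V+pD)+576L^2\lambda b/\epsilon$. Put $\Lambda=576L^2\lambda/\epsilon$. Together with (8), this gives for every $\alpha$
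$$\begin{aligned}2\alpha U-\alpha^2V&\le2\alpha p\langle R,f_j\rangle_J-(1-4\epsilon)\alpha^2pD+\Lambda(b+\alpha^2\bar\omega)\\&\le\frac{p}{1-4\epsilon}\,G+\Lambda(b+\alpha^2\bar\omega).\end{aligned}\tag{9}$$

*Step 4: the later generator on heavy pairs.* Each of $P_1\setminus E$ and $P_2\setminus E$ has at least $s/8$ members. A pair has $g_i=0$ with probability at least $\frac12$, and $g_i=f_{j'}(i)$ with probability at least $\frac15$. So with probability at least $1-2e^{-s/320}\ge1-2e^{-\lambda}$, at least $s/80$ pairs of $P_1\setminus E$ are of the first kind and at least $s/80$ pairs of $P_2\setminus E$ are of the second.

Each of the former contributes error at least $b$. Each of the latter contributes at least $(\alpha^2\bar\omega/4-b)_+$, because $\|R_i-\alpha g_i\|^2\ge\frac12\|\alpha g_i\|^2-b_i$. Their total is at least $\frac{s}{640}(b+\alpha^2\bar\omega)$.

For large $c_0$ we have $\Lambda\le s/640$, so this total cancels the last term of (9). Any function equal to $\alpha g$ outside $E$ therefore has error at least $\|R\|_J^2-pG/(1-4\epsilon)$. This is at least (6), since $p\le(1-5\epsilon)p_j$. ∎

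### D. Proof of Theorem 2

Fix the booster's random coins. We use the bound
$$\Pr(Y\ge2\mathbb EY+\lambda)\le e^{-\lambda}\tag{10}$$
for binomial $Y$, which follows from $\mathbb Ee^Y\le e^{2\mathbb EY}$.

*Only $m$ stages are seen.* Consider an ideal run in which calls made after exactly $j$ announcements are answered from $\mathcal C_1\cup\dots\cup\mathcal C_j$, with the same tie-breaking.

In this run, the first $j$ lists depend only on stages $1,\dots,j-1$, so they are independent of $S_j$. By (10), with probability at least $1-N^{-3}$, for every $j$ all vectors in these lists are balanced for stage $j$.

The queries made after exactly $j$ announcements depend only on stages $1,\dots,j$. Apply Lemma 3 to each of the at most $mT\le N^2$ possible queries, indexed by $j$ and by position within that phase. With probability at least $1-8N^{-3}$, every ideal answer is then the true answer, and the two runs coincide.

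*Types of pairs.* Let $\tilde f_j$ equal $f_j$ outside $S_j$ and $\zeta$ on $S_j$. For $v\in\mathbb Z_L$, let $n^v_j\in\{1,\dots,L\}$ be congruent to $v+j$ modulo $L$. A pair $i$ has *type $v$* if, for every $j\le m$, it has $\chi_j(i)=0$ and

- $i\notin S_j$ and $o_j(i)=n_j^v$, when $n^v_j<L$;
- $i\in S_j$ and $o_j(i)=1$, when $n_j^v=L$.

For such a pair,
$$\tilde f_j(y_i)=n_j^v,\qquad\tilde f_j(x_i)=n_j^{v+1}\qquad(j\le m).\tag{11}$$
The second case occurs for at most $k=\lceil m/L\rceil$ values of $j$. From an integer offset, each integer offset is reached with probability at least $1/(2L^2)$. Hence the expected number of pairs of each type is at least
$$\mu=N\delta^k(16mL^2)^{-m}\ge\max\{16\gamma N,\ 16T\rho^m\}.$$

The pieces are independent of the types. By Chernoff's bound and (10), with probability at least $1-2N^{-3}$ two things hold. Each type $v$ has $N_v\ge\mu/2$ pairs, and each piece of each stage contains at most $2N_v/M+7\ln N$ of them.

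*Cycles.* An answer built on generator $(j,a,I)$ *touches* its exceptional pairs and the pairs with $\pi_j(i)=a$. The number of pairs of type $v$ touched by no answer is at least
$$N_v-T\big(2N_v/M+7\ln N+\rho^m\big)\ge N_v/2-2T\rho^m\ge N_v/4\ge2\gamma N.$$
On every untouched pair that has a type, an answer with generator $(j,a,I)$ and multiplier $\alpha$ equals $\alpha\,\mathbf 1[0\in I]\,\tilde f_j$.

Choose one untouched pair $i_v$ of each type. By (11), all $T$ answers agree on $x_{i_v}$ and $y_{i_{v+1}}$. So $h(x_{i_v})=h(y_{i_{v+1}})$ whatever $\Phi$ is, and
$$\sum_{v\in\mathbb Z_L}\big(h(x_{i_v})-h(y_{i_v})\big)=0 .$$
Some pair in this cycle has $h(x)\le h(y)$, and hence loss at least 1. There are at least $2\gamma N$ disjoint cycles, which proves the bound for preferences.

For the labeled instance with $L=2$, each cycle contains two couples of documents with equal scores and different labels. Together they have squared loss at least 1. Dividing by the $2N$ items gives $\mathcal R(h)\ge\gamma$.

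The total failure probability is at most $10N^{-3}\le1/N$. Averaging over the booster's coins yields one fixed class for which the conclusion holds. ∎
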